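# Safe Learning Reference Governor without State Measurement: Matching Bounds on the Cost of Learning under Fading Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper develops a learning reference governor (LRG) for unknown stable nonlinear systems whose state is not measured. The system is disturbance-free and starts at rest. The governor measures the output exactly. It knows the steady-state output map, a Hölder bound with exponent $1/\beta$ for the constraint margin, and an exponential rate $\lambda$ at which past references are forgotten.

The LRG always enforces the constraints, and it reaches in finite time any constant command joined to the current reference by a strictly admissible segment. For arbitrary commands, its step is at least that of a model-based governor with margin $\eta$, evaluated at the same state, at all but
$$\exp\Big(\frac{q\beta^2}{2\lambda h}\ln^2\frac1\eta+O\Big(\ln\frac1\eta\Big)\Big)$$
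samples. Here $q$ is the number of references and $h$ is the sampling period. The bound does not depend on the system order.

We prove a lower bound of the same form for deterministic scalar governors. It holds on every such system whose output trajectories satisfy the Hölder bound with slack and in which an admissible step overshoots the constraint, provided the governor must also be safe on systems with two more states. One unmeasured state suffices for the lower bound. With all states measured, the cost is polynomial in $1/\eta$.

## 1 Introduction

A reference governor protects a stabilized system from constraint violations by modifying its set-point commands [2, 3]. The classical design predicts the response with a model. Liu, Li, Kolmanovsky, Rizzo and Girard [1] replaced the model by recorded responses and a known Hölder bound. They proved that their LRG is safe during and after learning, that its estimate converges to some upper bound on the output deviation, and that strictly admissible constant commands are reached in finite time. The method was later applied to spacecraft rendezvous [4].

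Two issues remain. First, the LRG of [1] measures the whole state, which for a fuel truck includes the motion of the liquid. Second, its guarantees do not say how close it comes to a model-based governor, or how much learning this takes.

Data-driven governors with output feedback are available for linear systems [5], including systems with disturbances and sensor noise [6]. The adaptive governor of [7] uses partial measurements on nonlinear examples but leaves feasibility guarantees open. The safe exploration methods of [8–10] observe the state or the queried point. Among them, Prajapat et al. [10] prove safety and near-optimality after finitely many experiments for dynamics in a reproducing kernel Hilbert space. Their guarantee allows noise and concerns a different performance measure. Limits of safe adaptation are also studied in [11].

The contributions of this paper are the following.

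1. We give an LRG that keeps the safety and finite-time convergence guarantees of [1] without state measurement, under a known fading-memory bound (Propositions 1 and 2). If the state and the equilibrium map are available, as in [1], that bound is not needed. Neither version needs the finite-horizon assumption of [1] or a separate training phase.
2. We bound, over an infinite run with arbitrary commands, the number of samples at which the LRG is more cautious than a model-based governor with margin $\eta$ (Proposition 3). For the governor of [1] this number can be infinite.
3. We show that the output-feedback bound is optimal up to a factor polynomial in $1/\eta$, separately for each system satisfying the overshoot and slack conditions of Proposition 4. To leading order in the exponent, one unmeasured state costs as much as arbitrarily many.
4. Under the same conditions, no finite bound is possible if the forgetting rate is unknown (Proposition 5). Safety and convergence alone remain possible from the output, under the finite-horizon assumption of [1] (Proposition 6).

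Several ingredients are borrowed. Hölder envelopes come from [1] and from set-membership identification [12]. Experimenting only at unfamiliar points and counting them by a packing argument is the method of [13, 14]. Fading memory was formalized in [15], and our count of input histories is the one Pan, Hutter and Bölcskei [16] use for the metric entropy of fading-memory operators of unrestricted order. Combination locks go back to Moore [17]. Our main new construction is a contracting lock with two states, which attains this count for the cost of safe learning and can be attached to a given system.

Section 2 states the problem and Section 3 analyzes the governor. Section 4 proves the lower bounds. Section 5 discusses the fuel truck, and Section 6 concludes.

States and references carry the maximum norm, and outputs carry any fixed norm. We write $a_+=\max\{a,0\}$ and $Y^C=\mathbb R^m\setminus Y$.

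## 2 Problem Formulation

Consider
$$\dot x=f(x,\nu),\qquad y=g(x,\nu),\tag{1}$$
with $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $\nu$ in a compact convex set $V\subset\mathbb R^q$ of diameter $R>0$. The constraint is $y(t)\in Y$ for all $t$, where $Y\ne\mathbb R^m$ is closed and nonempty. The first three assumptions are those of [1].

*(A1)* Solutions exist and are unique for piecewise continuous references.

*(A2)* Each constant reference $v\in V$ has a globally asymptotically stable equilibrium $\bar x(v)$.

*(A3)* The maps $\bar x$ and $g$ are continuous.

Let $\bar y(v)=g(\bar x(v),v)$ and $d(v)=\operatorname{dist}(\bar y(v),Y^C)$. The set $Y$ and the map $\bar y$ are known. The reference equals $\nu_k$ on $[kh,(k+1)h)$, and $x_k=x(kh)$. The system starts at rest: $\nu_k=\nu_{-1}$ for $k<0$, $x_0=\bar x(\nu_{-1})$, and $d(\nu_{-1})>0$.

Let $\phi(t,x,v)$ be the output from state $x$ under the constant reference $v$. The signed distance $\sigma(y)=\operatorname{dist}(y,Y^C)-\operatorname{dist}(y,Y)$ is 1-Lipschitz, and it is nonnegative exactly on $Y$. Define the *margin*
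$$M(x,v)=\sup_{\ell\in\mathcal F}M_\ell(x,v),\qquad M_\ell(x,v)=\inf_{t\ge0}\ell(\phi(t,x,v)),$$
for either of two families $\mathcal F$:

- the *exact margin*, with $\mathcal F=\{\sigma\}$;
- the *ball margin*, with the functions $\ell_\mu(y)=d(\mu)-\|y-\bar y(\mu)\|$ for all $\mu\in V$ with $d(\mu)>0$.

*(A4)* Constants $L>0$ and $\beta\ge1$ are known such that, with $\omega(s)=Ls^{1/\beta}$,
$$|M_\ell(x,v)-M_\ell(x',v')|\le\omega\big(\max\{\|x-x'\|,\|v-v'\|\}\big)\qquad\text{for all }\ell\in\mathcal F.$$

The paper [1] assumes Hölder continuity of $D(\mu,\delta\nu,\delta x)=\sup_t\|\phi(t,\bar x(\mu)+\delta x,\mu+\delta\nu)-\bar y(\mu)\|$. Since
$$M_{\ell_\mu}(x,v)=d(\mu)-D(\mu,v-\mu,x-\bar x(\mu)),$$
that assumption implies (A4) for the ball margin, after a change of norm. For both margins, (A4) follows from
$$\sup_{t\ge0}\|\phi(t,x,v)-\phi(t,x',v')\|\le\omega\big(\max\{\|x-x'\|,\|v-v'\|\}\big).\tag{2}$$

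The next assumption takes the place of state measurement.

*(A5)* Constants $c\ge1$ and $\lambda>0$ are known such that, with $\rho=e^{-\lambda h}$, any two runs that are at rest in the remote past satisfy
$$\|x_k-x'_k\|\le c\max_{i\ge0}\rho^i\|\nu_{k-1-i}-\nu'_{k-1-i}\|.$$

Lemma 4 in the Appendix verifies (2) and (A5) for a class that includes all stable linear systems.

## 3 Learning Reference Governor

### 3.1 Reference Governor

Given a command $r_k\in V$, a *scalar governor* applies
$$\nu_k=v_k(\kappa_k),\qquad v_k(\kappa):=\nu_{k-1}+\kappa(r_k-\nu_{k-1}),\qquad\kappa_k\in[0,1].\tag{3}$$
Here $\kappa_k$ is any deterministic function of $r_0,\dots,r_k$, the output before time $kh$, and any measured states up to time $kh$. The governor is *safe* on a system if it enforces the constraint for every command sequence.

**Lemma 1:** Under (A1)–(A4):

(a) If $M(x,v)\ge0$, then $\phi(t,x,v)\in Y$ for all $t\ge0$.

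(b) The margin does not decrease while the reference is held.

(c) If $d(v)>0$, then $M(\bar x(v),v)=d(v)$.

(d) $M$ satisfies the inequality in (A4).

**Proof:** Since $\sigma$ is 1-Lipschitz, $\ell_\mu\le\sigma$. This gives (a) and, on taking $\mu=v$, (c). Holding the reference shrinks the set of times in the infimum, which gives (b). A supremum preserves a common modulus of continuity, which gives (d). ∎

Fix $\eta>0$. The model-based benchmark $\kappa_k^*$ is the largest $\kappa\in[0,1]$ such that
$$M(x_k,v_k(\kappa))\ge\eta,\qquad M(x_k,v_k(s))\ge\eta/2\ \text{ and }\ d(v_k(s))\ge\eta\quad\text{for all }s\in[0,\kappa].\tag{4}$$
If there is no such $\kappa$, set $\kappa_k^*=0$. The conditions on $s$ keep the benchmark from jumping across an unsafe region. Sample $k$ is **lost** if $r_k\ne\nu_{k-1}$ and $\kappa_k<\kappa_k^*$.

The governor of [1] can lose infinitely many samples. Take $y=\nu$, $V=Y=[-1,1]$, $\eta=1/4$, $\nu_{-1}=0$, and commands alternating between $\pm3/4$. Then $\kappa_k^*=1$ always. The test $D\le d$ of [1] permits only steps of length at most $1-|\nu_{k-1}|$. Hence at least every second sample is lost, whatever data have been collected.

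### 3.2 Safe Learning Algorithm

The algorithm uses bounds $\chi_{kj}\ge\|x_k-x_j\|$ and $\chi_k\ge\|x_k-\bar x(\nu_{k-1})\|$. In *output mode*, (A5) supplies them:
$$\chi_{kj}=c\max_{i\ge0}\rho^i\|\nu_{k-1-i}-\nu_{j-1-i}\|,\qquad\chi_k=c\max_{i\ge0}\rho^i\|\nu_{k-1-i}-\nu_{k-1}\|.\tag{5}$$
In *state mode*, $x$ is measured and $\chi_{kj}=\|x_k-x_j\|$. We then take $\chi_k=\|x_k-\bar x(\nu_{k-1})\|$ if $\bar x$ is known, and otherwise assume (A5) and take $\chi_k$ from (5). In every case $\chi_k\to0$ while the reference is held.

Let $\delta=(\eta/(16L))^\beta$, so that $\omega(\delta)=\eta/16$. An *experiment* started at sample $j$ holds $\nu_j$ until the first $k>j$ with $\chi_k\le\delta$. It then adds $j$ to the dataset $\mathcal D$, together with
$$\widehat M_j=\sup_{\ell\in\mathcal F}\min\Big\{\inf_{jh\le t<kh}\ell(y(t)),\ \ell(\bar y(\nu_j))\Big\}.$$
Every experiment ends. A sample is *free* unless it lies strictly between the start $j$ and the end $k$ of an experiment. At a free sample, define
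$$\underline M_k(v)=\max\Big\{d(\nu_{k-1})-\omega(\max\{\chi_k,\|v-\nu_{k-1}\|\}),\ \max_{j\in\mathcal D}\Big[\widehat M_j-\frac\eta{16}-\omega(\max\{\chi_{kj},\|v-\nu_j\|\})\Big]\Big\}.$$
Call $v$ *covered* if $\max\{\chi_{kj},\|v-\nu_j\|\}<\delta$ for some $j\in\mathcal D$.

**Algorithm 1.** Start with $\mathcal D=\emptyset$. At each free sample $k$:

1. Let $d_k=\min_{\kappa\in[0,1]}d(v_k(\kappa))$. Set $\eta_k=\min\{\eta,d_k\}$ if $d_k>0$, and $\eta_k=\eta$ otherwise.
2. Let $S_k=\{\kappa\in[0,1]:d(v_k(\kappa))\ge\eta_k,\ \underline M_k(v_k(\kappa))\ge\eta_k/2\}$. Say that this step *fires* if some $\kappa\in S_k$ has $\underline M_k(v_k(\kappa))\ge3\eta_k/4$. Set $\hat\kappa=\max S_k$ if it fires, and $\hat\kappa=0$ otherwise.
3. Let $\bar\kappa$ be the largest $\kappa\in[\hat\kappa,1]$ such that $d(v_k(s))\ge\eta$ and $\underline M_k(v_k(s))\ge0$ for all $s\in[\hat\kappa,\kappa)$.
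4. If $\hat\kappa<1$ and $v_k(\kappa)$ is not covered for some $\kappa\in[\hat\kappa,\bar\kappa]$, apply the largest such $\kappa$ and start an experiment. Otherwise apply $\hat\kappa$.

All the maxima are taken over compact sets.

### 3.3 Theoretical Properties

Throughout this subsection (A1)–(A4) hold, and Algorithm 1 runs in either mode with arbitrary $h>0$ and $\eta>0$.

**Lemma 2:** At a free sample with $d(\nu_{k-1})>0$, we have $\underline M_k(v)\le M(x_k,v)$ and $|\underline M_k(v)-\underline M_k(v')|\le\omega(\|v-v'\|)$. If $v$ is covered, then $\underline M_k(v)>M(x_k,v)-\eta/4$.

**Proof:** For an experiment from $j$ to $k'$,
$$M_\ell(x_j,\nu_j)=\min\Big\{\inf_{jh\le t<k'h}\ell(y(t)),\ M_\ell(x_{k'},\nu_j)\Big\}.$$
By (A4), the last term is within $\omega(\chi_{k'})\le\eta/16$ of $\ell(\bar y(\nu_j))$. Hence $|\widehat M_j-M(x_j,\nu_j)|\le\eta/16$. The first inequality now follows from Lemma 1(c, d), and the second from the subadditivity of $\omega$. If $j$ covers $v$, then $\widehat M_j>M(x_k,v)-2\eta/16$, and the corresponding term of $\underline M_k(v)$ subtracts less than a further $2\eta/16$. ∎

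**Proposition 1:** For every command sequence, $y(t)\in Y$ for all $t\ge0$.

**Proof:** We show by induction that $d(\nu_k)>0$ and $M(x_k,\nu_k)\ge0$. Both hold at rest, and both are preserved by holding the reference. A changed reference comes either from $S_k$ or from some $\kappa\in(\hat\kappa,\bar\kappa]$. In the second case, continuity gives $d(\nu_k)\ge\eta$ and $\underline M_k(\nu_k)\ge0$. In both cases Lemma 2 completes the induction. Lemma 1(a) gives the claim. ∎

**Proposition 2:** Suppose $r_k=r$ for $k\ge k_s$, and $d>0$ on the segment from $\nu_{k_s-1}$ to $r$. Then $\nu_k=r$ for all large $k$.

**Proof:** The references advance monotonically along the segment. Thus $\eta_k\ge\eta_*$ for some $\eta_*>0$, and $d\ge\eta_k$ on the remaining part of the segment. When step 2 fires, Lemma 2 shows that $S_k$ contains all points of that part within distance $(\eta_k/(4L))^\beta$ of the witness. The reference therefore reaches $r$ or advances by at least $(\eta_*/(4L))^\beta$.

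Suppose $r$ is never reached. Then step 2 eventually stops firing. After that, the reference can change only at the start of an experiment, and only to a point with $d\ge\eta$. At the end of that experiment $\underline M_k(\nu_{k-1})\ge15\eta/16$, so step 2 would fire. The reference is therefore eventually constant, and $\chi_k\to0$. There are infinitely many free samples, and at the late ones
$$\underline M_k(\nu_{k-1})\ge\eta_k-\omega(\chi_k)\ge3\eta_k/4.$$
So step 2 fires again, a contradiction. ∎

We now bound the cost of learning. Put
$$\Gamma=\frac{q\beta^2}{2\lambda h},\qquad K=\max\Big\{1,\Big\lceil\frac{\ln(cR/\delta)}{\lambda h}\Big\rceil\Big\}.$$

**Proposition 3:** The following hold for every command sequence.

(i) In output mode, there are at most
$$N_\delta=(1+\lfloor R/\delta\rfloor)^q\prod_{i\ge0}(1+\lfloor cR\rho^i/\delta\rfloor)^q$$
experiments and at most $KN_\delta$ lost samples. As $\eta\to0$,
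$$KN_\delta\le\exp\big(\Gamma\ln^2(1/\eta)+O(\ln(1/\eta))\big),$$
where the implied constant depends only on $q,L,\beta,c,\lambda,h,R$.

(ii) In state mode, if the $x_k$ lie in a cube of side $R_x$, there are at most $(1+R_x/\delta)^n(1+R/\delta)^q$ experiments and finitely many lost samples. Under (A5), the number of lost samples is $O(\eta^{-\beta(n+q)}\ln(1/\eta))$.

**Proof:** We first show that samples are lost only in experiments. Suppose that $k$ is free, no experiment starts, and $\hat\kappa<\kappa_k^*$. Then every $v_k(\kappa)$ with $\kappa\in[\hat\kappa,\bar\kappa]$ is covered.

If $\bar\kappa<\kappa_k^*$, then (4) and Lemma 2 give $\underline M_k(v_k(\bar\kappa))>\eta/4$. Since $d\ge\eta$ up to $\kappa_k^*$, continuity contradicts the maximality of $\bar\kappa$. Hence $\kappa_k^*\in[\hat\kappa,\bar\kappa]$, and $\underline M_k(v_k(\kappa_k^*))>3\eta/4$. Step 2 then fires with $\kappa_k^*\in S_k$, which contradicts $\hat\kappa<\kappa_k^*$.

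If experiments start at samples $j<k$, then $\nu_k$ is not covered by $j$. Thus
$$\max\{\chi_{kj},\|\nu_k-\nu_j\|\}\ge\delta.\tag{6}$$
Under (A5), an experiment lasts at most $K$ samples, because $\chi_{j+i}\le cR\rho^i$ during it.

A cube of side $R$ in $\mathbb R^q$ splits into $(1+\lfloor R/a\rfloor)^q$ cells of diameter less than $a$. For (i), record the cell of $\nu_k$ with $a=\delta$, and the cell of each $\nu_{k-1-i}$ with $a=\delta/(c\rho^i)$. By (5) and (6), different experiments have different records. There are at most $N_\delta$ records.

Let $\Lambda=\ln(cR/\delta)=\beta\ln(1/\eta)+O(1)$. The factors with $i>\Lambda/(\lambda h)$ equal one, so
$$\ln N_\delta\le O(\Lambda)+q\sum_{0\le i\le\Lambda/(\lambda h)}(\Lambda-\lambda hi+\ln2)=\frac{q\Lambda^2}{2\lambda h}+O(\Lambda).$$

For (ii), record the cells of $x_k$ and $\nu_k$ with $a=\delta$. Under (A5) we may take $R_x=cR$. ∎

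The benchmark takes a familiar form when the system is linear, $Y$ is convex and the exact margin is used. The positive superlevel sets of $M$ and $d$ are then convex. Suppose $d(\nu_{-1})\ge\eta$ and no command has $0<d(r_k)<\eta$. By induction, $\eta_k=\eta$, $d(\nu_{k-1})\ge\eta$ and $M(x_k,\nu_{k-1})\ge\eta/2$ at every free sample. At these samples the first condition in (4) implies the others. Thus $\kappa_k^*$ is the step of the classical governor [3] with constraints tightened by $\eta$.

## 4 Limits of Learning without State Measurement

### 4.1 Lower Bound

The lower bound uses the exact margin. We say that a system *overshoots* if there are $\nu^a\in\operatorname{int}V$ and $\nu^b\in V$ such that $d>0$ on the segment between them and $M(\bar x(\nu^a),\nu^b)<0$. In other words, some step through strictly admissible set-points needs a governor. We take $\nu_{-1}=\nu^a$.

**Proposition 4:** Let the system $P$ overshoot and satisfy (A1)–(A3), (A5), and (2) with a constant $L_0<L$ in place of $L$. There is a constant $C$ such that, for every small $\eta$, there is a finite family of systems of order $n+2$ with the following properties.

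(i) Every member satisfies (A1)–(A3), (A5) and (2) with the constants $L,\beta,c,\lambda$, and has the same map $\bar y$ as $P$.

(ii) One member, $P_0$, is $P$ with two added states that do not affect the output.

(iii) Every scalar governor that is safe on the family loses at least
$$\exp\big(\Gamma\ln^2(1/\eta)-C\ln(1/\eta)\big)$$
samples on $P_0$ for some command sequence. This holds even if the governor knows $P$ and measures the first $n+1$ states.

Propositions 1, 3 and 4 together determine the cost of learning.

**Corollary 1:** Let $P$ be as in Proposition 4. Consider the output-feedback scalar governors that are safe on all systems, of any order, satisfying (i). Let $N^*(\eta)$ be the least worst-case number of samples that such a governor loses on $P$. Then
$$\ln N^*(\eta)=\frac{q\beta^2}{2\lambda h}\ln^2\frac1\eta+O\Big(\ln\frac1\eta\Big).$$

The leading term depends only on the prior information and not on $P$. By Proposition 3(ii), measuring the one remaining state of the family reduces the cost to a polynomial in $1/\eta$.

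### 4.2 Construction and Proof

We attach to $P$ a clock $\theta$ and a hidden state $\xi$ that records departures from a secret reference sequence. The output changes only after that sequence has been entered accurately enough.

**Constants.** Translate the reference so that $\nu^a=0$. By continuity, choose $b,d_0>0$ such that $Q=\{v:\|v\|\le5b\}\subset V$, such that $d\ge d_0$ on $W=\operatorname{conv}(Q\cup\{\nu^b\})$, and such that
$$\|x-\bar x(0)\|\le5cb\quad\Longrightarrow\quad M(x,v)\ge d_0\ \text{ for all }v\in Q,\quad M(x,\nu^b)<0.\tag{7}$$
Choose a multiple $T_0$ of $h$ with $\omega(cRe^{-\lambda T_0})\le d_0/2$. By (A5) and Lemma 1, every reachable sampled state $x$ satisfies
$$\sigma(\phi(t,x,v))\ge d_0/2\qquad\text{for }t\ge T_0,\ v\in W.\tag{8}$$
Set
$$\gamma=\frac{1-\rho^{1/2}}2,\qquad\theta_0=\frac{b(1-\rho^2)}2,\qquad\alpha=\frac{\gamma\theta_0(\rho^{3/4}-\rho)}2.$$
Then $\alpha<\alpha/\gamma<\theta_0<b/2$. Fix a positive integer $J$ with $\rho^J\le\gamma$. Let $H$ be the largest integer with
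$$(L-L_0)\big(\alpha\rho^He^{-\lambda T_0}/2\big)^{1/\beta}\ge3\eta.\tag{9}$$
Thus $H=\beta\ln(1/\eta)/(\lambda h)+O(1)$. Take $\eta$ so small that $H\ge J+3$ and $4\eta<d_0$.

**Codes.** Let $\mathbf e$ be the first unit vector of $\mathbb R^q$. A *code* is a sequence $w=(w_0,\dots,w_{H-1})$ such that

- $w_j=0$ for $j<J$;
- $w_j\in b\rho^j\mathbb Z^q$ and $\|w_j\|\le b$ for $J\le j\le H-3$;
- $w_{H-2}=0$ and $w_{H-1}=b\mathbf e$.

The set $\mathcal C$ of codes satisfies
$$\ln|\mathcal C|\ge q\lambda h\sum_{j=J}^{H-3}j=\Gamma\ln^2(1/\eta)-O(\ln(1/\eta)).\tag{10}$$
We say that $w$ is *entered* at sample $k$ if
$$\|\nu_{k-H+1+j}-w_j\|<b\rho^j/2\qquad\text{for }J\le j<H.$$
At most one code is entered at each sample. At such a sample, $\|\nu_{k-1}\|<b/2<\|\nu_k\|$.

Starting from rest at $0$, apply $3b\mathbf e,w_0,\dots,w_{H-1}$, and let $x^w$ be the resulting state of $P$. By (A5), condition (7) applies to $x^w$. Let $v^w$ be the first point of the segment from $b\mathbf e$ to $\nu^b$ at which $M(x^w,v^w)=2\eta$. Then $\|v^w\|>5b$. The *nominal run* is this run followed by holding $v^w$.

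By (8), there is $t^w\in[0,T_0]$ with $\sigma(\phi(t^w,x^w,v^w))=2\eta$. Choose $y^w\in Y^C$ within $3\eta$ of that output.

**The systems.** Put $\zeta=\rho^He^{-\lambda t^w}$ and
$$G^w=\bigcup_{j=0}^{H-1}\big([\theta_0\rho^{j+1},\theta_0\rho^j]\times\{w_j\}\big)\ \cup\ \big([0,\theta_0\rho^H]\times\{v^w\}\big).$$
The system $P_w$ consists of $\dot x=f(x,\nu)$ and
$$\begin{aligned}
\dot\theta&=-\lambda\theta+\lambda(u_1-\theta)_+,&u_1&=(b-\|\nu-3b\mathbf e\|)_+,\\
\dot\xi&=-\lambda\xi+\lambda(u_2-\xi)_+,&u_2&=\min\{\alpha,\operatorname{dist}((\theta,\nu),G^w)\},\\
y&=g(x,\nu)+p^w\Delta,&\Delta&=\big(\alpha\zeta-\max\{|\xi|,|\theta-\theta_0\zeta|,\|\nu-v^w\|\}\big)_+^{1/\beta}.
\end{aligned}$$
Distances are in the maximum norm. Note that $u_1>0$ implies $2b<\|\nu\|<4b$, and that $\Delta>0$ implies $\|\nu\|>4b$. Lemma 5 in the Appendix lists the properties of the two scalar filters.

In the nominal run, the first sample raises $\theta$ from $0$ to $\theta_0$ and leaves $0\le\xi\le\alpha/2$. Afterwards $u_1=0$ and $(\theta,\nu)\in G^w$, so both states decay at rate $\lambda$. At time $t^w$ after $v^w$ is applied, we therefore have $\theta=\theta_0\zeta$, $\xi\le\alpha\zeta/2$ and $\Delta\ge(\alpha\zeta/2)^{1/\beta}$.

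Choose $p^w\in\mathbb R^m$ so that the output at that time equals $y^w$. By (9), $\|p^w\|\le L-L_0$. Let $P_0$ be any one of these systems with $p^w$ replaced by $0$. The family consists of $P_0$ and all the $P_w$.

**Lemma 3:** If $\Delta(t)>0$ in a run of $P_w$ from rest at $0$, then $w$ was entered at some sample $k$ with $kh<t$.

**Proof:** Let $t_0=t-Hh-t^w$, so that $\zeta=e^{-\lambda(t-t_0)}$. The function $e^{\lambda s}\xi(s)$ is nondecreasing and $\xi(t)<\alpha\zeta$. Hence
$$\xi(t_0+\tau)<\alpha e^{-\lambda\tau}\qquad\text{for }\tau\le t-t_0.\tag{11}$$

Suppose $u_1>0$ on a sampling interval that meets $[t_0+Jh,t]$. This interval does not contain $t$, so it ends at a time $t_0+\tau\le t$ with $\tau\ge Jh$. On it $2b<\|\nu\|<4b$, whereas the references in $G^w$ have norm at most $b$ or greater than $5b$. Thus $u_2=\alpha$ there. Lemma 5(c) gives $\xi(t_0+\tau)\ge\gamma\alpha\ge\alpha\rho^J$, contrary to (11).

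The clock therefore decays freely on $[t_0+Jh,t]$. Since $|\theta(t)-\theta_0\zeta|<\alpha\zeta$,
$$|\theta(t_0+\tau)-\theta_0e^{-\lambda\tau}|<\alpha e^{-\lambda\tau}\qquad\text{for }Jh\le\tau\le t-t_0.$$

Fix $J\le j<H$ and put $a_j=\alpha\rho^j/\gamma$, so that $a_j\le\alpha$. For $\tau\in I_j=[(j+\frac14)h,(j+\frac34)h]$, the number $\theta_0e^{-\lambda\tau}$ lies in $[\theta_0\rho^{j+1},\theta_0\rho^j]$. Its distance from both endpoints is at least $\theta_0\rho^j(\rho^{3/4}-\rho)=2a_j$. So $\theta(t_0+\tau)$ is at distance at least $a_j$ from the clock ranges of all other pieces of $G^w$.

Let $k_0+j$ be the sample whose interval contains $t_0+(j+\frac12)h$. The integer $k_0$ does not depend on $j$. This sampling interval contains a subinterval of $t_0+I_j$ of length $h/4$. If $\|\nu_{k_0+j}-w_j\|\ge a_j$, then $u_2\ge a_j$ on that subinterval. By Lemma 5(c), $\xi\ge\gamma a_j=\alpha\rho^j$ at its end, again contrary to (11).

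Hence $\|\nu_{k_0+j}-w_j\|<a_j<b\rho^j/2$ for all $J\le j<H$. So $w$ is entered at sample $k_0+H-1$, which begins before $t$. ∎

**Proof of Proposition 4:** Part (ii) holds by construction.

*Part (i).* The added dynamics are globally Lipschitz, and $u_1,u_2$ are 1-Lipschitz. Applying Lemma 5(a) first to $\theta$ and then to $\xi$, we find that $z=(\theta,\xi)$ satisfies
$$\|z(t)-z'(t)\|\le\max\Big\{e^{-\lambda(t-t_0)}\|z(t_0)-z'(t_0)\|,\ \sup_{t_0\le s<t}e^{-\lambda(t-s)}\|\nu(s)-\nu'(s)\|\Big\}.\tag{12}$$
The equilibrium $(u_1/2,u_2/2)$ is continuous in the reference, and (12) makes it globally exponentially stable. Letting $t_0\to-\infty$ gives (A5), since $c\ge1$.

The function $\Delta$ is Hölder with constant $1$ and exponent $1/\beta$. Hence (12) gives (2) with constant $L_0+\|p^w\|\le L$.

At an equilibrium, $\Delta>0$ would imply $\|\nu\|>4b$ and thus $\theta=0$. Then $|\theta-\theta_0\zeta|>\alpha\zeta$, which forces $\Delta=0$. So $\bar y$ is unchanged.

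*Part (iii): the commands.* Choose $K_1$ so large that
$$R\rho^{K_1}\le5b,\qquad\omega(cR\rho^{K_1})<\min\Big\{\eta,\ \min_{w\in\mathcal C}\operatorname{dist}(y^w,Y)\Big\}.\tag{13}$$
Run the governor on $P_0$, alternating between two phases.

- *Reset:* command $0$ until the last $K_1$ applied references equal $0$.
- *Test:* pick a code $w$ that has not yet been entered, and command $3b\mathbf e,w_0,\dots,w_{H-1},v^w$.

If no code remains after a reset, command $0$ forever. The governor is deterministic, so this defines a fixed command sequence. All commands, and hence all references, lie in $W$. We may assume that the number $N$ of lost samples is finite.

*Every reset ends.* Otherwise $\nu_k$ moves monotonically toward $0$ without reaching it, so it converges and its steps tend to zero. By (A5), $\|x_k-\bar x(\nu_{k-1})\|\to0$. Since $d\ge d_0$ on $W$, there is $\delta_0>0$ such that, for large $k$, $M(x_k,v)\ge\eta$ whenever $\|v-\nu_{k-1}\|\le\delta_0$. The benchmark step then has length at least $\min\{\delta_0,\|\nu_{k-1}\|\}$. So all late samples are lost, a contradiction.

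*Every test contains a lost sample.* Suppose a test with code $w$ contains none. As long as the applied references equal the commands, we have $\kappa_k^*=1$:

- At the first $H+1$ samples, this follows from (A5), (7) and (13).
- At the last sample, $\|x_k-x^w\|\le cR\rho^{K_1}$. Hence $M(x_k,\cdot)\ge2\eta-\eta$ on the segment from $b\mathbf e$ to $v^w$, and this segment lies in $W$.

By induction, the governor applies every command of the test.

Now run the governor on $P_w$, with the same commands through this test and with $v^w$ thereafter. The equations for $x$ and $\theta$ are the same in both systems. As long as the two runs have the same references, $\Delta=0$ before the test by Lemma 3. Also $\Delta=0$ during the first $H+1$ samples of the test, because $\|\nu\|\le3b$ there. By induction on the samples, the measurements and decisions coincide up to and including the choice of $v^w$. By (3), $v^w$ is then held forever.

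When $v^w$ is applied, (A5) places the state of $P_w$ within $cR\rho^{K_1}$ of its nominal value. By (2), the output at time $t^w$ later is within $\omega(cR\rho^{K_1})$ of $y^w$. By (13), it lies outside $Y$. This contradicts safety.

*Counting.* There are at most $N$ tests, and every reset ends, so every code is eventually entered. A code can be entered only when $\|\nu_k\|>\|\nu_{k-1}\|$, which never happens under the command $0$. Each test has $H+2$ samples, and each sample enters at most one code. Therefore $|\mathcal C|\le(H+2)N$, and (10) completes the proof. ∎

Experiments off the segment in (3) do not avoid the bound if they are counted as lost samples. Consider any deterministic controller that holds the reference whenever it equals the command, and that eventually applies $\nu^a$ when this is commanded persistently. The same proof then gives $|\mathcal C|\le(H+3)N$.

### 4.3 Unknown Forgetting Rate

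The rate in (A5) must be known for a learning guarantee to hold.

**Proposition 5:** Let $P$ be as in Proposition 4 and let $\eta$ be small. Suppose a scalar governor uses only $y$ and the first $n$ states. Suppose it is safe on all systems of order $n+1$ with the map $\bar y$ that satisfy (A1)–(A3), (2), and (A5) with some positive rate. Then it loses infinitely many samples on $P$ for some command sequence.

**Proof:** Put $a=3b\mathbf e$. Construct $v$, $t^*\le T_0$ and $y^*$ as we constructed $v^w$, $t^w$ and $y^w$, using the state $\bar x(a)$ and the segment from $a$ to $\nu^b$.

Command $a$. If it is never applied, the reset argument gives infinitely many lost samples. Otherwise, let it be applied at time $A$. Choose $0<\mu\le\lambda$ with $\mu\max\{A,T_0\}\le1/8$. Add to $P$ the state $\dot\xi=-\mu\xi+\mu(u_1-\xi)_+$ and the output term
$$p\,\big(b/8-\max\{|\xi-b/2|,\|\nu-v\|\}\big)_+^{1/\beta}.$$
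This term vanishes before time $A$, because $\xi\le\mu bA\le b/8$. It also vanishes while $a$ is held, and at every equilibrium.

After a step to $v$ from rest at $a$, we have $\xi(t^*)=(b/2)e^{-\mu t^*}\ge b/2-b/16$. Hence some $p$ with $\|p\|\le3\eta(16/b)^{1/\beta}$ moves the output at $t^*$ to $y^*$. For small $\eta$ we have $\|p\|\le L-L_0$, so the modified system belongs to the stated class by Lemma 5(a).

Hold $a$ long enough and then command $v$. On $P$ the benchmark step is $1$. Applying $v$ would be unsafe on the modified system, which has produced the same measurements. So this sample is lost. Repeat the procedure with a new $\mu$. ∎

Safety and convergence do not need (A5) if one keeps the finite-horizon assumption of [1]. That assumption provides known $T$ and $\varepsilon$ such that, for all $x$ and $v$,
$$\sup_{t\ge0}\|\phi(t,x,v)-\bar y(v)\|\le\max_{0\le t\le T}\|\phi(t,x,v)-\bar y(v)\|+\varepsilon.\tag{14}$$

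**Proposition 6:** Assume (A1)–(A4) for the ball margin, assume (14), and take $h=T$. There is a safe output-feedback governor that reaches in finite time every constant command for which $d>\varepsilon$ on the segment from the current reference.

**Proof:** Let
$$m_k=d(\nu_{k-1})-\varepsilon-\sup_{(k-1)h\le t<kh}\|y(t)-\bar y(\nu_{k-1})\|.$$
If $m_k\ge(d(\nu_{k-1})-\varepsilon)/2>0$, move toward $r_k$ by $\min\{\|r_k-\nu_{k-1}\|,(m_k/L)^\beta\}$. Otherwise hold the reference.

When a move is made, (14) and Lemma 1(b) give $M(x_k,\nu_{k-1})\ge m_k$. So $M(x_k,\nu_k)\ge0$ by Lemma 1(d), and the governor is safe. On a segment with $d>\varepsilon$, each move reaches the command or has length bounded below by a positive constant. Each hold ends, by (A2) and (A3). ∎

## 5 Application to Fuel Truck Rollover Avoidance

In the truck problem of [1], the reference is the steering angle, the output is the load transfer ratio, and $Y=[-1,1]$. If zero steering gives zero steady-state load transfer, then $\ell_0=\sigma$ and the two margins coincide. In output mode, Algorithm 1 needs only the load transfer ratio and the steering history. It does not use the slosh angle, and its bound is unaffected by the number of slosh modes. This requires (A5), which we have not verified for the nonlinear truck model.

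The lower bound already applies to the single roll mode $\ddot y+\dot y+y=\nu$ with $V=Y=[-1,1]$. The step from $0$ to $0.9$ peaks near $1.05$, so the system overshoots. By Lemma 4, Corollary 1 holds with $\beta=1$, any $\lambda<1/2$, and sufficiently large $L$ and $c$.

## 6 Conclusion

Under known Hölder and fading-memory bounds, an LRG can enforce constraints from output measurements and keep up with a model-based benchmark at all but finitely many samples. For the overshooting systems of Proposition 4, the optimal number of exceptions has been determined up to a polynomial factor. This number is large, so polynomial guarantees for small $\eta$ require state measurements or further prior information.

The results assume exact measurements and no disturbances. They count samples and not computation, and they compare steps at the same state and not whole trajectories. We do not claim that the exponent in Proposition 3(ii) is optimal.

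## Appendix

**Lemma 4:** Suppose $g$ is Lipschitz and any two solutions of (1) satisfy
$$\|x(t)-x'(t)\|\le ae^{-\lambda'(t-t_0)}\|x(t_0)-x'(t_0)\|+a\int_{t_0}^te^{-\lambda'(t-s)}\|\nu(s)-\nu'(s)\|\,ds$$
for some $a,\lambda'>0$. Then (2) holds with $\beta=1$ and some $L$, and (A5) holds for every $0<\lambda<\lambda'$ with some $c$. Stable linear systems satisfy the hypothesis, by the variation of constants formula.

**Proof:** For constant references, the right side is at most $a\|x(t_0)-x'(t_0)\|+(a/\lambda')\|v-v'\|$. This gives (2).

Let $\Psi$ be the maximum in (A5). Then $\|\nu(kh-\tau)-\nu'(kh-\tau)\|\le e^{\lambda\tau}\Psi$ for $\tau>0$. Letting $t_0\to-\infty$ gives (A5) with $c=\max\{1,a/(\lambda'-\lambda)\}$. ∎

**Lemma 5:** Let $\dot z=-\lambda z+\lambda(u-z)_+$, with $u\ge0$ piecewise continuous.

(a) Solutions for two inputs satisfy
$$|z(t)-z'(t)|\le\max\Big\{e^{-\lambda(t-t_0)}|z(t_0)-z'(t_0)|,\ \sup_{t_0\le s<t}e^{-\lambda(t-s)}|u(s)-u'(s)|\Big\}.$$

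(b) The function $e^{\lambda t}z(t)$ is nondecreasing. It is constant when $u=0$ and $z\ge0$. A constant input $u$ has the equilibrium $u/2$. If $u\le\alpha$, the interval $[0,\alpha/2]$ is invariant.

(c) If $z\ge0$ and $u\ge a$ on an interval of length at least $h/4$, then $z\ge a(1-e^{-\lambda h/2})/2$ at its end.

**Proof:** For (a), let $E=e^{\lambda t}(z-z')$. Then
$$\dot E=\lambda e^{\lambda t}\big[(u-z)_+-(u'-z')_+\big],$$
which is nonpositive whenever $E\ge e^{\lambda t}(u-u')$. So $E$ cannot exceed both its initial value and the supremum of $e^{\lambda s}|u(s)-u'(s)|$. The same holds for $-E$.

Part (b) is read off the equation. Part (c) follows from $\dot z\ge\lambda(a-2z)$. ∎
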